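\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cc}{\mathfrak{c}}

\title{Maximal reductions of qualitative games\\ and the dimension of the strategy sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patriche (2013) proved that a nonempty maximal reduction under iterated strict
dominance is unique in three classes of transitive qualitative games on compact
convex sets, and that it exists in one of them. For metrizable strategy sets we
settle existence in the other two classes, by finding all possible lengths of the
elimination. Fix two such sets, neither a singleton. For upper semicontinuous
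preferences with closed convex values, the lengths are exactly the countable
ordinals. For lower semicontinuous preferences with open convex values, they are
exactly the ordinals up to $\omega$ if both sets are finite-dimensional, and exactly
the ordinals of cardinality at most the continuum otherwise. So the existence
theorem extends to the latter class precisely in finite dimension. The same
threshold holds for strategic games with hypo-continuous payoffs that are concave
and continuous in the player's own strategy.
\end{abstract}

\section{INTRODUCTION}

Since the work of Bernheim \cite{Be} and Pearce \cite{Pe} on rationalizability,
iterated elimination has been the usual way to derive the consequences of commonly
known rationality. In an infinite game, the iterated elimination of strictly
dominated strategies (IESDS) may still be unfinished after infinitely many rounds.
If a finite or infinite sequence of rounds does leave an irreducible game, that game
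is called a maximal reduction.

Dufwenberg and Stegeman \cite{DS} showed that compact games with continuous payoffs
have a unique maximal reduction, which is nonempty, and that other games may have
none. Transfinite eliminations were studied by Lipman \cite{Li}, Apt \cite{Ap}, and
Chen, Long and Luo \cite{CLL}. Arieli \cite{Ar} found the sharp bound $\omega_1$ for
the elimination of never-best replies when payoffs are bounded and continuous and
strategy spaces are Polish, and Zoble \cite{Zo} analyses the descriptive complexity
of the surviving sets. Luo, Qian and Qu \cite{LQQ} and Crescenzi \cite{Cr} give
conditions under which different transfinite procedures agree. Thus it is known that
long eliminations can occur when compactness or continuity is given up. Our question
is which weaker continuity assumptions exclude them on a given compact convex set.

Patriche \cite{Pa} carried IESDS over to qualitative games, where preference
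correspondences replace payoffs. Under a transitivity condition, called property $T$,
she proved uniqueness of a nonempty maximal reduction for three kinds of
convex-valued preferences: upper semicontinuous with closed values (type U below),
lower semicontinuous with open values (type Q), and with open lower sections
(type L). She did the same for the corresponding majorized classes. Her existence
result \cite[Theorem 9]{Pa} covers only type L.

We determine how far that result extends to her other classes. The \emph{length} of a
game is the ordinal at which simultaneous elimination stops. A game of type U, Q or L
has a maximal reduction if and only if its length is at most $\omega$. Fix two
metrizable compact convex strategy sets, each with more than one point, and let
$\cc^+$ be the first cardinal above the continuum. Theorem \ref{th:class} states
that the lengths of two-player games on these sets are exactly the following
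ordinals $\alpha$.
\begin{center}
\begin{tabular}{l|c|c}
 & both sets finite-dimensional & some set infinite-dimensional\\ \hline
type L & $\alpha\le\omega$ & $\alpha\le\omega$\\
type U & $\alpha<\omega_1$ & $\alpha<\omega_1$\\
type Q & $\alpha\le\omega$ & $\alpha<\cc^+$\\
majorized & $\alpha<\cc^+$ & $\alpha<\cc^+$
\end{tabular}
\end{center}
The upper bound in the first row is Patriche's theorem. The third row is our main
result. In finite dimension it gives a new existence theorem, which holds for any
number of players. As soon as one strategy set is infinite-dimensional, whatever its
shape, no bound is left except the one given by counting strategies.

The dependence on dimension is not caused by incomplete preferences. Consider
strategic games whose payoffs are hypo-continuous, and are concave and continuous in
the own strategy. On finite-dimensional compact convex sets they have maximal
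reductions. On every infinite-dimensional metrizable compact convex set we construct
such a game which needs uncountably many rounds, although its payoff is jointly
continuous except at one strategy of the opponent (Theorem \ref{th:payoff}).

Two earlier ideas enter the proofs. In finite dimension, a lower semicontinuous
convex-valued correspondence locally retains the interior points of its values; see
Zhou \cite{Zh} and Rockafellar and Wets \cite[Chapter 5]{RW}, and see Bagh \cite{Ba}
for related counterexamples in infinite dimension. This fact alone does not give our
existence theorem, since a dominator may lie on the boundary of the strategy set.
The other idea is the classical use of well-founded trees to produce an uncountable
derivation \cite{Ke}.

Section 2 fixes the classes of games. Section 3 defines the length, gives the
elementary examples and two geometric lemmas, proves the main results, and then
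treats strategic games. Section 4 lists what remains open.

\section{PRELIMINARIES AND NOTATIONS}

\subsection{CONVEX SETS AND CORRESPONDENCES}

A \emph{compact convex set} is always a nonempty compact convex subset of a real
Hausdorff locally convex space. Its dimension is that of its affine hull. Openness
of its subsets refers to the relative topology. We write $\omega$ and $\omega_1$ for
the first infinite and the first uncountable ordinal, $\cc$ for the cardinality of
the continuum, and $\mathbb N=\{1,2,\dots\}$.

\begin{definition}
A correspondence $P:X\to2^Y$ is \emph{lower semicontinuous} if
$\{x:P(x)\cap V\ne\emptyset\}$ is open for every open $V\subseteq Y$. It is
\emph{upper semicontinuous} if $\{x:P(x)\subseteq V\}$ is open for every such $V$.
It has \emph{open lower sections} if $P^{-1}(y)=\{x:y\in P(x)\}$ is open for every
$y\in Y$.
\end{definition}

Open lower sections imply lower semicontinuity. An upper semicontinuous
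correspondence with closed values in a compact Hausdorff space has a closed graph.

\subsection{QUALITATIVE GAMES}

Let $I$ be a set of at least two players, with compact convex strategy sets $G_i$.
Put $G_{-i}=\prod_{j\ne i}G_j$. When player $i$ is under discussion, a profile is
written $(x,z)$, with $x\in G_i$ and $z\in G_{-i}$.

\begin{definition}\label{def:game}
(Patriche, \cite{Pa}) By a \emph{game} we mean a family $G=(G_i,P_i,Q_i)_{i\in I}$,
where $P_i,Q_i:G_i\times G_{-i}\to2^{G_i}$ satisfy, at every profile:

i) $Q_i(x,z)$ is closed and convex, and contains $x$;

ii) $x\notin P_i(x,z)$;

iii) (property $T$) $P_i(x,z)\subseteq Q_i(x,z)$, and $Q_i(y,z)\subseteq P_i(x,z)$
for all $y\in P_i(x,z)$.
\end{definition}

The set $P_i(x,z)$ consists of the strategies that $i$ prefers to $x$ against $z$.

\begin{definition}
A game is

of \emph{type U} if every $P_i$ is upper semicontinuous with closed convex values;

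of \emph{type Q} if every $P_i$ is lower semicontinuous with open convex values, and
$x\notin\cl P_i(x,z)$ at every profile;

of \emph{type L} if every $P_i$ has open lower sections and convex values.
\end{definition}

These are the hypotheses of Corollaries 1, 2 and 3 of \cite{Pa}, respectively.
Theorems 4, 6 and 8 of that paper ask only that each $P_i(\cdot,z)$ be $U$-,
$Q_\theta$- or $L_S$-\emph{majorized}. This means that, near each point where it is
nonempty (near every point, for $L_S$), it is contained in a correspondence
$B:G_i\to2^{G_i}$ with the continuity and the values required by the respective
type. It is also required that $x\notin\cl B(x)$ near that point in the first two
cases, and that $x\notin B(x)$ everywhere in the third.

\section{GAME REDUCTION}

\subsection{DEFINITIONS}

For a nonempty $A\subseteq G_{-i}$, write $y\succ_A x$ if $y\in P_i(x,z)$ for all
$z\in A$. By ii) and iii), this relation is irreflexive and transitive. Let $D_i(A)$
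be the set of $x\in G_i$ such that $y\succ_Ax$ for some $y\in G_i$, and put
$D_i(\emptyset)=\emptyset$. Then
\begin{equation}\label{eq:mono}
\emptyset\ne A\subseteq A'\quad\Longrightarrow\quad D_i(A')\subseteq D_i(A).
\end{equation}
A \emph{paring} is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. It is
\emph{nonempty} if all $H_i$ are. Inclusions and intersections of parings are taken
player by player.

\begin{definition}\label{def:red}
For parings $H'\subseteq H$, write $H\to H'$ if
$H_i\setminus H_i'\subseteq D_i(H_{-i})$ for all $i$. The step is \emph{fast} if
$H'_i=H_i\setminus D_i(H_{-i})$ for all $i$. A \emph{maximal reduction} is the
intersection $H$ of a finite or infinite sequence $G=H^0\to H^1\to\cdots$, provided
that $H\to H'$ holds only for $H'=H$.
\end{definition}

In \cite{Pa} the steps are required to be fast, and in \cite{DS} dominators are taken
from the current paring. Lemma \ref{lem:max} shows that neither restriction matters
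here.

\begin{definition}
Put $R_i^0=G_i$, $R_i^{\xi+1}=R_i^\xi\setminus D_i(R_{-i}^\xi)$, and take
intersections at limit ordinals. The \emph{length} $\ell(G)$ is the least $\xi$ with
$R^{\xi+1}=R^\xi$. The \emph{outcome} is $R^\infty=R^{\ell(G)}$.
\end{definition}

Call a nonempty paring $H$ \emph{self-supporting} if $H_i\cap D_i(H_{-i})=\emptyset$
for all $i$. By \eqref{eq:mono} and induction, such a paring is contained in
$R^\infty$.

The first lemma is the lemma of Dufwenberg and Stegeman \cite{DS}, in the form given
to it in \cite{Pa}. The standard argument by Zorn's lemma shows that it needs no
majorization.

\begin{lemma}\label{lem:zorn}
If $x\in D_i(A)$, then $y\succ_Ax$ for some $y\notin D_i(A)$.
\end{lemma}

\begin{proof}
The set $Z(y)=\bigcap_{z\in A}Q_i(y,z)$ is compact and contains $y$. If $w\succ_Ay$,
property $T$ gives $Z(w)\subseteq\{v:v\succ_Ay\}\subseteq Z(y)$. Consider a nonempty
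chain in $\{y:y\succ_Ax\}$ with no largest element. The sets $Z(y)$ along the chain
are nested, so they have a common point, and this point dominates every member of
the chain. By Zorn's lemma, $\{y:y\succ_Ax\}$ has a maximal element. By transitivity
it lies outside $D_i(A)$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that the outcome of $G$ is nonempty. Then $G$ has a maximal reduction if and
only if $\ell(G)\le\omega$, and in that case $R^\omega$ is the only one. This remains
true if steps must be fast, or if dominators must belong to the current paring.
\end{lemma}

\begin{proof}
Let $H$ be the intersection of a sequence $(H^t)$ as in Definition \ref{def:red}. By
\eqref{eq:mono} and induction, $R^t\subseteq H^t$. Hence $R^\omega\subseteq H$, and
$H$ is nonempty. If $x\in H_i\cap D_i(H_{-i})$, Lemma \ref{lem:zorn} gives a
dominator $y\notin D_i(H_{-i})$. By \eqref{eq:mono}, $y$ was never removed, so
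$y\in H_i$ and $H$ can be reduced further. Therefore a maximal reduction $H$ is
self-supporting. This gives $R^\omega\subseteq H\subseteq R^\infty$, so $H=R^\omega$
and $\ell(G)\le\omega$.

Conversely, the steps $R^t\to R^{t+1}$ are fast, and by the same argument their
dominators can be chosen in $R^{t+1}$. If $\ell(G)\le\omega$, their intersection
admits no further reduction.
\end{proof}

\begin{lemma}\label{lem:nonempty}
The outcome is nonempty if all $P_i$ are lower semicontinuous, and also if the game
is of type U.
\end{lemma}

\begin{proof}
In the first case $M_i=\{(x,z):P_i(x,z)=\emptyset\}$ is closed. It projects onto
$G_{-i}$, by Lemma \ref{lem:zorn} with $A=\{z\}$. Put $B_i^0=G_i$ and
\[
B_i^{n+1}=\{x:(x,z)\in M_i\text{ for some }z\in B_{-i}^n\}.
\]
These sets are nonempty, compact and decreasing. Let $B_i=\bigcap_nB_i^n$. By
compactness, for each $x\in B_i$ there is $z\in B_{-i}$ with $(x,z)\in M_i$. So $B$
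is self-supporting.

Now let the game be of type U. Suppose that $\lambda$ is the first ordinal at which
some $R_i^\lambda$ is empty, and fix this $i$. The set
$\{(x,y):y\in P_i(x,z)\text{ for some }z\}$ is compact and misses the diagonal. So
$G_i$ is covered by finitely many, say $m$, open sets $O$ such that $O\times O$
misses it. Consequently no relation $\succ_A$ has a chain with more than $m$
elements.

Take any $x_0\in G_i$. Given $x_k$, let $\xi_k<\lambda$ satisfy
$x_k\in R_i^{\xi_k}\setminus R_i^{\xi_k+1}$. By Lemma \ref{lem:zorn}, choose
$x_{k+1}\notin D_i(R_{-i}^{\xi_k})$ which dominates $x_k$ over $R_{-i}^{\xi_k}$. By
\eqref{eq:mono}, $\xi_{k+1}>\xi_k$. Thus $x_0,\dots,x_m$ form a chain for the
nonempty set $A=R_{-i}^{\xi_m}$, a contradiction.
\end{proof}

\subsection{THE PROBLEM OF THE EXISTENCE OF MAXIMAL REDUCTIONS}\label{sec:ex}

By Lemmas \ref{lem:max} and \ref{lem:nonempty}, existence for the types U, Q and L is
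a question about length alone. We begin with examples that work in every dimension.

Let $I=\{1,2\}$, write $j$ for the opponent of $i$, and let $G_1,G_2$ be compact
convex sets with more than one point. Choose continuous affine surjections
$b_i:G_i\to[0,1]$ and put
\[
L_i=\{b_i<1/2\},\qquad W_i=\{b_i>3/4\}.
\]
By the Krein--Milman theorem, the face $\{b_i=1\}$ contains an extreme point $e_i$ of
$G_i$. Suppose that
\begin{equation}\label{eq:template}
P_i(x,z)\subseteq W_i\ \text{ for }x\in L_i,\qquad
P_i(x,z)=\emptyset\ \text{ for }x\notin L_i.
\end{equation}
Define $Q_i(x,z)=G_i$ for $x\in L_i$, and $Q_i(x,z)=\{x\}$ otherwise. Since
$\cl W_i$ misses $L_i$, Definition \ref{def:game} is satisfied and
$x\notin\cl P_i(x,z)$. Strategies outside $L_i$ are never removed. Moreover,
$P_i(\cdot,z)$ is majorized in all three senses. The majorants are the constant
$\cl W_i$, the constant $W_i$, and the correspondence equal to $W_i$ on $L_i$ and
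empty elsewhere. The following examples have the form \eqref{eq:template}.

\begin{example}\label{ex:short}
Let $c:[0,1]\to[0,1/2]$ be continuous and nondecreasing. Put $P_i(x,z)=W_i$ if
$b_i(x)<c(b_j(z))$, and $P_i(x,z)=\emptyset$ otherwise. The graph of $P_i$ is open,
so the game is of types L and Q. We have $R_i^n=\{b_i\ge t_n\}$, where $t_0=0$ and
$t_{n+1}=c(t_n)$. The choices
\[
c(t)=0,\qquad c(t)=\min\{t+\tfrac1{2m},\tfrac12\},\qquad
c(t)=\min\{\tfrac t2+\tfrac14,\tfrac12\}
\]
give the lengths $0$, $m$ and $\omega$.
\end{example}

\begin{example}\label{ex:U}
Let $1\le\alpha<\omega_1$, and let $\rho$ map $\mathbb N$ onto the ordinals below
$\alpha$. Put $J_n=[2^{-2n-1},2^{-2n}]$ and $J=\{0\}\cup\bigcup_nJ_n$. The set $J$ is
compact and each $J_n$ is open in it. Hence
\[
F=(J\times[0,1])\setminus\bigcup_{\rho(m)<\rho(n)}(J_n\times\operatorname{int}J_m)
\]
is closed. Put $P_i(x,z)=\{e_i\}$ if $(b_i(x),b_j(z))\in F$, and $P_i(x,z)=\emptyset$
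otherwise. This game is of type U. Strategies with $b_i\notin J$ are never removed,
and those with $b_i=0$ are removed in the first round. The block $b_i^{-1}(J_n)$ is
dominated exactly when all blocks $b_j^{-1}(J_m)$ with $\rho(m)<\rho(n)$ have been
removed. By induction, it remains in $R_i^\xi$ if and only if $\rho(n)\ge\xi$. The
length is $\alpha$.
\end{example}

\begin{example}\label{ex:maj}
Let $1\le\alpha<\cc^+$. Since $L_i$ contains a segment, there is a map $\rho_i$ from
$L_i$ onto the ordinals below $\alpha$. For $x\in L_i$, put $P_i(x,z)=\emptyset$ if
$z\in L_j$ and $\rho_j(z)<\rho_i(x)$, and $P_i(x,z)=W_i$ otherwise. By induction,
$R_i^\xi\cap L_i=\{\rho_i\ge\xi\}$. The length is $\alpha$.
\end{example}

Example \ref{ex:maj} is possible because majorization allows values to be emptied at
will. Lower semicontinuity forbids this. It does allow the single point $e_i$ to be
deleted from open values at will. We shall see that such deletions cannot prolong the
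elimination beyond $\omega$ in finite dimension, while in infinite dimension they can
control all of it.

\subsection{TWO LEMMAS ON DIMENSION}

The first lemma replaces a dominator by one that also works at nearby profiles.

\begin{lemma}\label{lem:robust}
Suppose that $P_i$ has open lower sections, or that $G_i$ is finite-dimensional and
$P_i$ is lower semicontinuous with open convex values. If $A\subseteq G_{-i}$ is
compact and $x\in D_i(A)$, then there are open sets $O\ni x$ and $V\supseteq A$ with
$O\subseteq D_i(V)$.
\end{lemma}

\begin{proof}
It suffices to find $w\succ_Ax$ such that $P_i^{-1}(w)$ is open. Indeed, this set
contains $\{x\}\times A$, and so by compactness it contains a suitable $O\times V$.
Under the first hypothesis any dominator will do.

Assume the second hypothesis, and work in the affine hull of $G_i$. We first check
that $P_i^{-1}(w)$ is open for every interior point $w$ of $G_i$. If $w\in P_i(x',z')$,
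this value contains a full-dimensional simplex with $w$ in its interior. The vertices
have neighbourhoods such that any choice of one point from each has $w$ in its convex
hull. At all profiles near $(x',z')$, the value of $P_i$ meets each of these
neighbourhoods. Being convex, it contains $w$.

Now let $y\succ_Ax$, choose an interior point $v$ of $G_i$, and put
$w_k=y+(v-y)/k$ for $k\in\mathbb N$. Each $w_k$ is interior, so
$A_k=\{z\in A:w_k\in P_i(x,z)\}$ is open in $A$. For $z\in A$ the value $P_i(x,z)$
contains $y$. Since it is open, the sets $A_k$ cover $A$. Since it is convex, they
increase with $k$. Hence $A_k=A$ for some $k$, and we take $w=w_k$.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $K$ be an infinite-dimensional metrizable compact convex set, and let
$Y\subseteq K$ be finite. There are continuous affine functions $f_n:K\to\mathbb R$,
vanishing on $Y$, such that for every nonempty open $V\subseteq K$,
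\[
\sup_Vf_n\to+\infty\qquad\text{and}\qquad\inf_Vf_n\to-\infty.
\]
\end{lemma}

\begin{proof}
Let $V_1,V_2,\dots$ be a base of nonempty open sets, and choose $v_k\in V_k$. Let
$q\in K$ be a cluster point of the sequence $\sum_{k\le m}2^{-k}v_k+2^{-m}v_1$. Then
$f(q)=\sum_k2^{-k}f(v_k)$ for every continuous affine $f$. The points $v_k$ are
dense. So if $f(q)=0$ and $f$ is not identically zero on $K$, then $f$ takes both
signs on $K$.

Fix $n$. The affine hull of $Y\cup\{q,v_1,\dots,v_n\}$ is closed and does not contain
$K$. By the Hahn--Banach theorem, some continuous affine $f$ vanishes on it without
vanishing on all of $K$. Choose $y^+,y^-\in K$ with $f(y^+)>0>f(y^-)$. For $k\le n$
and small $t>0$, both points $(1-t)v_k+ty^\pm$ lie in $V_k$, so $f$ takes both signs
on $V_k$. Let $f_n$ be a multiple of $f$ which takes values above $n$ and below $-n$
on each of $V_1,\dots,V_n$.
\end{proof}

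\subsection{THE MAIN RESULTS}

We start with existence. Neither metrizability nor finiteness of $I$ is needed.

\begin{theorem}\label{th:exist}
Let $G$ be a game in which each player $i$ satisfies one of the following:

i) $P_i$ has open lower sections;

ii) $G_i$ is finite-dimensional, and $P_i$ is lower semicontinuous with open convex
values.

Then $\ell(G)\le\omega$, and $G$ has a unique maximal reduction. Its strategy sets
are nonempty and compact.
\end{theorem}

\begin{proof}
The outcome is nonempty by Lemma \ref{lem:nonempty}. By Lemma \ref{lem:robust} and
\eqref{eq:mono}, $D_i(A)$ is open whenever $A$ is compact. Hence all $R_i^n$ are
compact, and so is $R_i^\omega$. Let $x\in D_i(R_{-i}^\omega)$. Lemma
\ref{lem:robust} gives an open $V\supseteq R_{-i}^\omega$ with $x\in D_i(V)$. By
compactness, $R_{-i}^n\subseteq V$ for some $n$, and then $x\notin R_i^{n+1}$. Thus
$R^{\omega+1}=R^\omega$, and Lemma \ref{lem:max} applies.
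\end{proof}

Condition ii) does not imply i), even on $[0,1]$. In Example \ref{ex:short} one may
delete $e_i$ from the values at an arbitrary set of profiles, and ii) still holds.

The next theorem shows that no infinite-dimensional metrizable set can be admitted in
ii). The idea is to let a sequence of strategies which are never removed exclude
every possible dominator except $e_i$. Deleting $e_i$ from one value then saves a
strategy from elimination.

\begin{theorem}\label{th:long}
Let $G_1,G_2$ be metrizable compact convex sets, where $G_1$ is infinite-dimensional
and $G_2$ has more than one point. For every ordinal $\alpha<\cc^+$ there is a
two-player game of type Q on these sets whose length is $\alpha$.
\end{theorem}

\begin{proof}
By Example \ref{ex:short} we may assume $\alpha\ge2$. We use the notation of Section
\ref{sec:ex}.

1) \emph{The sets of possible dominators.} There is a continuous convex function
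$\varphi_i:G_i\to[0,1]$ which vanishes only at $e_i$. Indeed, $G_i\setminus\{e_i\}$
is Lindel\"of, so there are continuous affine functions $g_k:G_i\to[-1,1]$ whose only
common zero is $e_i$, and we take $\varphi_i=\sum_k2^{-k}|g_k|$.

Apply Lemma \ref{lem:osc} to $K=G_1$ and $Y=\{e_1\}$. Choose distinct points
$z_n^+,z_n^-\in G_2\setminus L_2$, $n\in\mathbb N$. For $z\in G_2$ put
\[
C_1(z)=\begin{cases}
\{y\in W_1:\varphi_1(y)+f_n(y)<1/n\}&\text{if }z=z_n^+,\\
\{y\in W_1:\varphi_1(y)-f_n(y)<1/n\}&\text{if }z=z_n^-,\\
W_1&\text{otherwise.}
\end{cases}
\]
Let $d$ be a metric for $G_1$. Choose $a\in L_1$ and points $a_n\in L_1\setminus\{a\}$
converging to $a$. For $z\in G_1$ put
\[
C_2(z)=\{y\in W_2:\varphi_2(y)<d(z,a)\}.
\]
All these sets are open and convex. We have $C_2(a)=\emptyset$, and $e_i\in C_i(z)$
in every other case. A point of $C_1(z_n^+)\cap C_1(z_n^-)$ satisfies
$\varphi_1<1/n$, as we see by adding the two inequalities. Also $d(a_n,a)\to0$.
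Therefore
\begin{equation}\label{eq:pin}
\bigcap_n\bigl(C_1(z_n^+)\cap C_1(z_n^-)\bigr)=\{e_1\},\qquad
\bigcap_nC_2(a_n)=\{e_2\}.
\end{equation}

Both $C_i$ are lower semicontinuous. It is enough to consider a nonempty open
$V\subseteq W_i$. For $i=1$ and all large $n$, each of $f_n$ and $-f_n$ takes a value
below $-1$ on $V$. So $C_1(z)$ meets $V$ for all but finitely many $z$. For $i=2$,
the set $C_2(z)$ meets $V$ exactly when $d(z,a)>\inf_V\varphi_2$. In both cases
$\{z:C_i(z)\cap V\ne\emptyset\}$ is open.

2) \emph{The preferences.} Suppose that, for each $i$, we are given an arbitrary
relation ``$z$ protects $x$'' between $z\in G_j$ and $x\in L_i$. Define
\[
P_i(x,z)=\begin{cases}
C_i(z)\setminus\{e_i\}&\text{if }x\in L_i\text{ and $z$ protects $x$},\\
C_i(z)&\text{if }x\in L_i\text{ and $z$ does not protect $x$},\\
\emptyset&\text{if }x\notin L_i.
\end{cases}
\]
This has the form \eqref{eq:template}. The values are open, and they are convex
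because $e_i$ is extreme. Since $G_i$ has no isolated point, for every open
$V\subseteq G_i$ we have
\[
\{(x,z):P_i(x,z)\cap V\ne\emptyset\}=L_i\times\{z:C_i(z)\cap V\ne\emptyset\},
\]
which is open. So the game is of type Q, whatever the protection relations are.

Suppose that $i=1$ and $A\subseteq G_2$ contains all $z_n^\pm$, or that $i=2$ and
$A\subseteq G_1\setminus\{a\}$ contains all $a_n$. By \eqref{eq:pin},
$\bigcap_{z\in A}C_i(z)=\{e_i\}$. Hence, for $x\in L_i$,
\begin{equation}\label{eq:protect}
x\in D_i(A)\quad\Longleftrightarrow\quad\text{no element of $A$ protects $x$}.
\end{equation}

3) \emph{The length.} Put $X_1=L_1\setminus\{a,a_1,a_2,\dots\}$ and $X_2=L_2$. Both
sets have cardinality $\cc$. Let $\rho_1$ map $X_1$ onto the even ordinals below
$\alpha$, and let $\rho_2$ map $X_2$ onto the odd ones. As usual, $0$ and the limit
ordinals are even. Declare that every $z\in G_2$ protects every $a_n$, and that
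$z\in X_j$ protects $x\in X_i$ when $\rho_j(z)<\rho_i(x)$. There are no other
protections.

The points $z_n^\pm$ are never removed, so \eqref{eq:protect} applies to player 1 at
every stage. Thus $a$ is removed in the first round, and the $a_n$ are never removed.
Hence \eqref{eq:protect} applies to player 2 at every stage $\xi\ge1$. We claim that
\[
R_i^\xi\cap X_i=\{x\in X_i:\rho_i(x)\ge\xi\}\qquad(i=1,2).
\]
This is clear at $0$ and passes to limits. Assume it at $\xi$. If $\xi=0$ and $i=2$,
nothing is removed because $C_2(a)=\emptyset$, and this agrees with $\rho_2\ge1$. In
all other cases, \eqref{eq:protect} shows that $x\in R_i^\xi\cap X_i$ survives the
next round exactly when some $z\in X_j$ satisfies
\[
\xi\le\rho_j(z)<\rho_i(x).
\]
This is impossible if $\rho_i(x)=\xi$. Suppose that $\rho_i(x)>\xi$. If $\rho_i(x)$
is a successor, its predecessor is a suitable value of $\rho_j$. If it is a limit,
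one of $\xi$ and $\xi+1$ is suitable. This proves the claim.

Every $\xi<\alpha$ is a value of $\rho_1$ or $\rho_2$, so $R^{\xi+1}\ne R^\xi$. The
paring $R^\alpha$ contains only strategies which are never removed. Hence the length
is $\alpha$.
\end{proof}

\begin{remark}
All the games in step 2) have the same correspondences $\cl P_i$. Their outcomes need
not be Borel. Indeed, given any $X\subseteq L_1$, let every $z$ protect exactly the
points of $X$. Then $R_1^\infty\cap L_1=X$.
\end{remark}

We can now give the classification announced in the introduction.

\begin{theorem}\label{th:class}
Let $G_1,G_2$ be metrizable compact convex sets, each with more than one point. The
lengths of two-player games on these sets are exactly:

a) the ordinals $\alpha\le\omega$, for type L;

b) the ordinals $\alpha<\omega_1$, for type U;

c) the ordinals $\alpha\le\omega$, for type Q, if both sets are finite-dimensional;

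d) the ordinals $\alpha<\cc^+$, for type Q, if at least one set is
infinite-dimensional;

e) the ordinals $\alpha<\cc^+$, for each of the three majorized classes.
\end{theorem}

\begin{proof}
Parts a) and c) follow from Theorem \ref{th:exist} and Example \ref{ex:short}. There
are only $\cc$ strategies, and each stage below $\ell(G)$ removes at least one. So
$\ell(G)<\cc^+$ for every game. Parts d) and e) now follow from Theorem \ref{th:long}
and Example \ref{ex:maj}. Empty preferences give length $0$ in every class.

For b), Example \ref{ex:U} gives all positive countable lengths. Conversely, let the
game be of type U. For nonempty $A$, the set $D_i(A)$ is closed, since it is a
projection of the compact set $\bigcap_{z\in A}\{(x,y):y\in P_i(x,z)\}$. By Lemma
\ref{lem:nonempty} and \eqref{eq:mono}, the closed sets $D_i(R_j^\xi)$ increase with
$\xi$. Whenever $D_i(R_j^{\xi+1})\ne D_i(R_j^\xi)$, some member of a fixed countable
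base of $G_i$ is met for the first time. So there is a countable $\xi$ at which
equality holds for both players, and then $R^{\xi+2}=R^{\xi+1}$.
\end{proof}

\begin{corollary}
Let $(G_i)_{i\in I}$ be a family of at least two metrizable compact convex sets, each
with more than one point.

a) All games of type Q on these sets have a maximal reduction if and only if every
$G_i$ is finite-dimensional.

b) Some game of type U on these sets has no maximal reduction.
\end{corollary}

\begin{proof}
Sufficiency in a) is Theorem \ref{th:exist}. For necessity, and for b), give two
suitable players a game of length $\omega+1$ from Theorem \ref{th:class}, independent
of the choices of the others. Give each other player $P_i(x,z)=\emptyset$ and
$Q_i(x,z)=\{x\}$. The type and the length are unchanged, and Lemmas \ref{lem:max} and
\ref{lem:nonempty} apply.
\end{proof}

\subsection{STRATEGIC GAMES WITH CONCAVE PAYOFFS}

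We finally show that the same threshold appears when preferences come from payoffs.

\begin{definition}
A payoff $u_i:G_i\times G_{-i}\to\mathbb R$ is \emph{hypo-continuous} if it is
jointly upper semicontinuous and $z\mapsto\sup_{y\in V}u_i(y,z)$ is lower
semicontinuous for every nonempty open $V\subseteq G_i$.
\end{definition}

This is continuity of $z\mapsto u_i(\cdot,z)$ for hypo-convergence, the usual
convergence of maximization problems \cite[Chapter 7]{RW}. Suppose that each $u_i$ is
hypo-continuous, and is quasiconcave and continuous in the own strategy. For
$\varepsilon\ge0$, let $G^\varepsilon$ be given by
\[
P_i(x,z)=\{y:u_i(y,z)>u_i(x,z)+\varepsilon\},\qquad
Q_i(x,z)=\{y:u_i(y,z)\ge u_i(x,z)\}.
\]
This is a game in the sense of Definition \ref{def:game}, and $P_i$ has open convex
values. The set $P_i(x,z)$ meets $V$ exactly when
$\sup_Vu_i(\cdot,z)-u_i(x,z)>\varepsilon$, so $P_i$ is lower semicontinuous. For
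$\varepsilon>0$ the game is of type Q. For $\varepsilon=0$ its elimination is the
ordinary IESDS.

\begin{theorem}\label{th:payoff}
Fix $\varepsilon\ge0$.

a) Let all $G_i$ be finite-dimensional compact convex sets. Let the payoffs be
hypo-continuous, and quasiconcave and continuous in the own strategy. Then
$G^\varepsilon$ has a unique maximal reduction, which is nonempty and compact.

b) Let $K$ be an infinite-dimensional metrizable compact convex set. There are
$p\in K$ and a hypo-continuous $u:K\times K\to\mathbb R$, concave and continuous in
the first variable and jointly continuous on $K\times(K\setminus\{p\})$, with the
following property. In the symmetric two-player game $G^\varepsilon$ with payoff $u$,
we have $\ell(G^\varepsilon)\ge\omega_1$, and the set of surviving strategies is not
Borel. In particular, there is no maximal reduction.
\end{theorem}

\begin{proof}
Part a) follows from Theorem \ref{th:exist}. In b) we may rescale payoffs and assume
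$\varepsilon<1$.

1) \emph{Trees.} Let $\mathcal T$ be the set of nonempty trees on $\mathbb N$, that
is, nonempty sets of finite sequences closed under initial segments. It is a closed
subset of a Cantor space. For $S\in\mathcal T$ put $S_n=\{s:n^\frown s\in S\}$. This
is a tree or the empty set, and it depends continuously on $S$. The rank of a
well-founded tree is $r(S)=\sup\{r(S_n)+1:S_n\ne\emptyset\}$, and $r(S)=\infty$ if
$S$ has an infinite branch. Thus
\begin{equation}\label{eq:rank}
r(S)>\xi\quad\Longleftrightarrow\quad r(S_n)\ge\xi\text{ for some nonempty }S_n.
\end{equation}
Every countable ordinal is the rank of a tree, and $\{S:r(S)=\infty\}$ is not Borel
\cite[Sections 2.E and 27.A]{Ke}.

The set $K$ contains an affine copy $\Delta$ of the closed unit disc. By the
Hahn--Banach theorem, the identification of $\Delta$ with that disc extends to a
continuous affine map $\pi:K\to\mathbb R^2$. Let $o$ be the centre of $\Delta$ and
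$\Gamma$ its boundary circle. Choose $p\in\Gamma$ and pairwise disjoint closed arcs of
$\Gamma\setminus\{p\}$, indexed by $(n,\sigma)\in\mathbb N\times\{+1,-1\}$, which
shrink to $p$ as $n\to\infty$. In each arc choose a homeomorphic copy
\[
Z_{n,\sigma}=\{[S,n,\sigma]:S\in\mathcal T\}
\]
of $\mathcal T$. Let $Z$ be the union of the copies. Let $E\subseteq Z\times Z$
consist of all pairs
\[
\bigl([S,m,\tau],\,[S_n,n,\sigma]\bigr)\qquad\text{with }S_n\ne\emptyset.
\]
Each copy is open in $Z$, and $E$ meets each product of two copies in a closed set.
Also $\cl Z=Z\cup\{p\}$. Hence $E$ is closed in $Z\times(K\setminus\{p\})$.

2) \emph{A continuous function which detects $E$.} Let $d$ be a metric for $K$. For
$w\in\Gamma$ and $y,z\in K$ put
\begin{align*}
\delta(w,z)&=\min\Bigl\{1,\ \inf_{(x',z')\in E}\bigl(|\pi w-\pi x'|+d(z,z')\bigr)\Bigr\},\\
h(y,z)&=\min\Bigl\{\varepsilon,\ \min_{w\in\Gamma}
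\bigl(2-2\langle\pi w,\pi y\rangle-\delta(w,z)^2\bigr)\Bigr\}.
\end{align*}
The function $h$ is continuous, concave in $y$, and at most $\varepsilon$. Moreover
$h(o,z)=\varepsilon$. For $x\in\Gamma$ we have
$2-2\langle\pi w,\pi x\rangle=|\pi w-\pi x|^2$. Taking $w=x$ gives
$h(x,z)\le-\delta(x,z)^2$. If $(x,z)\in E$, then $\delta(w,z)\le|\pi w-\pi x|$ for all
$w$. Therefore, for $x\in Z$ and $z\ne p$,
\begin{equation}\label{eq:h}
h(x,z)=0\ \text{ if }(x,z)\in E,\qquad h(x,z)<0\ \text{ otherwise}.
\end{equation}

3) \emph{The payoff.} Apply Lemma \ref{lem:osc} with $Y$ consisting of three affinely
independent points of $\Delta$. The functions $f_n$ then vanish on $\Delta$. Choose
continuous $\beta_{n,\sigma}:K\to[0,1]$, equal to $1$ on $Z_{n,\sigma}$, whose
supports are pairwise disjoint, miss $p$, and shrink to $p$. For this it is enough to
keep the support of $\beta_{n,\sigma}$ within distance
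$\frac13d(Z_{n,\sigma},\cl Z\setminus Z_{n,\sigma})$ of $Z_{n,\sigma}$. Put
$N=2+\max|h|$ and
\begin{align*}
g(y)&=2-|\pi y|^2,\\
\Phi(y,z)&=N+\sum_{n,\sigma}\beta_{n,\sigma}(z)\bigl(\sigma f_n(y)-N\bigr),\\
u(y,z)&=\min\{g(y),\ h(y,z)+\Phi(y,z)\}.
\end{align*}
For each $z$, at most one term of the sum is nonzero. So $\Phi(\cdot,z)$ is affine and
continuous, and $u(\cdot,z)$ is concave and continuous. The sum is locally finite away
from $z=p$, so $u$ is continuous on $K\times(K\setminus\{p\})$.

Whenever $\Phi(y,z)\ge N$, we have $u(y,z)=g(y)$. In particular $u(\cdot,p)=g$. Since
$u(y,z)\le g(y)$ everywhere, $u$ is upper semicontinuous. It remains to check that
$\sup_Vu(\cdot,z)$ is lower semicontinuous at $z=p$. Let $t<\sup_Vg$ and
$V'=V\cap\{g>t\}$. For all but finitely many $(n,\sigma)$, we have $\sigma f_n\ge N$
somewhere on $V'$. The complement of the finitely many exceptional supports is a
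neighbourhood of $p$. For each $z$ in it, some $y\in V'$ satisfies $\Phi(y,z)\ge N$,
and so $u(y,z)>t$. Thus $u$ is hypo-continuous.

4) \emph{The elimination.} On $\Delta$, the function $\Phi(\cdot,z)$ equals a constant
$\kappa(z)$, and $\kappa=0$ on $Z$. Fix $x=[S,m,\tau]$.

First let $z\in K$ satisfy $(x,z)\notin E$. If $z=p$, then
$u(x,z)+\varepsilon=1+\varepsilon<2=u(o,z)$. If $z\ne p$, then \eqref{eq:h} gives
\[
u(x,z)+\varepsilon=\min\{1+\varepsilon,\ h(x,z)+\kappa(z)+\varepsilon\}
<\min\{2,\ \kappa(z)+\varepsilon\}=u(o,z).
\]
So $o$ dominates $x$ over every nonempty set which contains no $z$ with $(x,z)\in E$.

Next let $S_n\ne\emptyset$ and $z^\pm=[S_n,n,\pm1]$. Then $u(x,z^\pm)=0$, while every
$y\in K$ satisfies
\[
u(y,z^+)+u(y,z^-)\le(\varepsilon+f_n(y))+(\varepsilon-f_n(y))=2\varepsilon.
\]
So $x$ is undominated over every set which contains both $z^+$ and $z^-$.

From these two facts and \eqref{eq:rank}, transfinite induction gives, for both
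players,
\[
R_i^\xi\cap Z=\{[S,n,\sigma]:r(S)\ge\xi\}.
\]
The right side is never empty, because it contains the trees of rank $\infty$. Hence
$R^{\xi+1}\ne R^\xi$ for every countable $\xi$. Finally, $R_i^\infty\cap Z_{1,+1}$ is
a copy of $\{S:r(S)=\infty\}$, so $R_i^\infty$ is not Borel. Lemma \ref{lem:max}
gives the last assertion.
\end{proof}

\begin{remark}
Allowing mixed dominators does not change the elimination in b). By concavity, the
barycentre of a mixed strategy does at least as well as that strategy against every
$z$.
\end{remark}

\begin{remark}
The payoff constructed in b) is unbounded below. On the Hilbert cube
$K=[-1,1]^{\mathbb N}$ it can be made bounded. Take $\Delta$ in the plane of the first
two coordinates and $f_n(y)=Ny_{n+2}$. The proof uses only that $f_n$ is continuous,
affine and zero on $\Delta$, and that $f_n$ and $-f_n$ both reach $N$ on each nonempty
open set when $n$ is large.
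\end{remark}

\section{CONCLUDING REMARKS}

For all three types of games considered by Patriche \cite{Pa}, transfinite elimination
has a nonempty outcome. The types differ in the time needed to reach it. On metrizable
strategy sets with more than one point, her existence theorem extends to type Q exactly
when all the sets are finite-dimensional, and it does not extend to type U or to the
majorized classes.

Two questions remain open here. Lemma \ref{lem:osc} uses a countable base, and we do
not know whether every nonmetrizable compact convex set carries a game of type Q
without a maximal reduction. We have also not characterized the sets $K$ for which the
concave payoff in Theorem \ref{th:payoff} b) can be chosen bounded.

\begin{thebibliography}{99}

\bibitem{Ap} K. R. Apt, The many faces of rationalizability, \emph{B.E. Journal of
Theoretical Economics} 7 (2007), Article 18.

\bibitem{Ar} I. Arieli, Rationalizability in continuous games, \emph{Journal of
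Mathematical Economics} 46 (2010), 912--924.

\bibitem{Ba} A. Bagh, Lower hemi-continuity, open sections, and convexity: counter
examples in infinite dimensional spaces, \emph{Theoretical Economics Letters} 2 (2012).

\bibitem{Be} B. D. Bernheim, Rationalizable strategic behavior, \emph{Econometrica} 52
(1984), 1007--1028.

\bibitem{CLL} Y.-C. Chen, N. V. Long and X. Luo, Iterated strict dominance in general
games, \emph{Games and Economic Behavior} 61 (2007), 299--315.

\bibitem{Cr} M. Crescenzi, Nested removal of strictly dominated strategies in infinite
games, \emph{Mathematical Social Sciences} (2026), 102552; arXiv:2501.17685.

\bibitem{DS} M. Dufwenberg and M. Stegeman, Existence and uniqueness of maximal
reductions under iterated strict dominance, \emph{Econometrica} 70 (2002), 2007--2023.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Li} B. L. Lipman, A note on the implications of common knowledge of
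rationality, \emph{Games and Economic Behavior} 6 (1994), 114--129.

\bibitem{LQQ} X. Luo, X. Qian and C. Qu, Iterated elimination procedures,
\emph{Economic Theory} 70 (2020), 437--465.

\bibitem{Pa} M. Patriche, The reduction of qualitative games, arXiv:1303.6976 (2013).

\bibitem{Pe} D. G. Pearce, Rationalizable strategic behavior and the problem of
perfection, \emph{Econometrica} 52 (1984), 1029--1050.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Zh} J. Zhou, On the existence of equilibrium for abstract economies,
\emph{Journal of Mathematical Analysis and Applications} 193 (1995), 839--858.

\bibitem{Zo} S. Zoble, Determinacy and epistemic game theory, arXiv:2612.41107 (2026).

\end{thebibliography}

\end{document}
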